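\documentclass[11pt]{article}
\usepackage[fleqn]{amsmath}
\usepackage{amssymb,amsthm,booktabs}
\usepackage[margin=1.05in]{geometry}
\newtheorem{theorem}{Theorem}
\newcommand{\cX}{\mathcal X}
\newcommand{\cY}{\mathcal Y}
\newcommand{\cL}{\mathcal L}
\newcommand{\cG}{\mathcal G}
\newcommand{\bM}{\mathbf M}
\newcommand{\one}{\mathbf 1}

\begin{document}
\title{A discrete-time $GI^X/G^Y/1$ queue with early arrival system\\ and general service times}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\noindent\textbf{Abstract:} Gupta, Barbhuiya and Maity \cite{GBM} solved the batch-arrival, batch-service queue under the early arrival system (EAS) for geometric service times and bounded arrival batches. We solve it when the inter-arrival time, batch size, service time and serving capacity have arbitrary distributions with finite means and the traffic intensity is below one. The server may keep running or may wait when the queue is empty. The queue-length distributions at pre-arrival and arbitrary epochs are obtained from monotone limits of determinant ratios, built on one explicit doubly Toeplitz matrix. If batches are at most $b$ and service times at most $m$, determinants of order $mb$ are already exact. Otherwise we bound the error. When batch sizes are independent of inter-arrival times, and batch sizes and service times have finite variances, the bound does not involve the traffic intensity. We also give a formula in terms of roots for independent variables with rational batch and service generating functions, and a continuous-time version for the running server when the times have densities.

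\medskip
\noindent\textbf{Keywords:} Batch arrival, Batch service, Early arrival system, General service time, Toeplitz determinant

\section{Introduction}
Queues with batch renewal input and random serving capacity have been solved mainly for memoryless service. In continuous time, the $GI^X/M^Y/1$ queue was analysed by Economou and Fakinos \cite{EF}, Cordeau and Chaudhry \cite{CC} and Barbhuiya and Gupta \cite{BG1}. Dukhovny \cite{Du} treated unrestricted group sizes through a Riemann boundary value problem. In discrete time, Barbhuiya and Gupta \cite{BG2} solved the $GI^X/Geo^Y/1$ queue with late arrivals, and Gupta, Barbhuiya and Maity \cite{GBM} solved it under EAS. For batches of size at most $b$, the last paper writes the queue-length distribution as a combination of $b$ geometric sequences, whose ratios are roots of a characteristic equation. The roots are tacitly taken to be distinct.

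With general service times, the analytical results known to us restrict another part of the model. Kadankov and Kadankova \cite{KK} take one of the two streams to be compound Poisson, Bratiychuk and Kempa \cite{BK} serve customers singly, and Kroese \cite{Kr} has unit jumps in both streams. For the discrete-time $GI^X/G^Y/1$ queue itself, Alfa and He \cite{AH} gave an algorithmic, matrix-analytic treatment. The difficulty is that the queue length at arrival or departure epochs is no longer a reflected random walk. We know of no explicit solution in which all four distributions are general, and the purpose of this paper is to give one.

Our contributions are the following. (\emph{i}) Assuming only finite means and stability, we express the distributions at pre-arrival and arbitrary epochs through determinants of one explicit function (Theorem \ref{t1}). The formula is finite when batches and service times are bounded, and is a monotone limit otherwise. (\emph{ii}) We bound the error of the finite determinants. Under the moment and independence conditions given with Theorem \ref{t2}, the order needed for a given accuracy stays bounded in heavy traffic. (\emph{iii}) For independent variables with rational batch and service generating functions, we reduce the solution to the roots of two scalar equations (Theorem \ref{t3}). This contains the result of \cite{GBM}. (\emph{iv}) We solve the continuous-time queue with a running server, when the times have densities (Theorem \ref{t4}).

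The method is to index arrivals and services separately, which gives a planar random walk with two time parameters. That such a walk can have a least hitting index is an idea of Chaumont and Liu \cite{CL} and Chaumont and Marolleau \cite{CM}, who used it for skip-free fields. We use it for rectangles and arbitrary jumps. Inversion of a Green matrix and reversal of steps are classical for ordinary random walks \cite{Sp}. Doubly Toeplitz matrices with related symbols occur in the work of Geronimo and Woerdeman \cite{GW} on two-variable filters.

Section \ref{s2} describes the model, and Section \ref{s3} derives the distributions and the error bounds. Special cases are in Section \ref{s4} and the continuous-time queue is in Section \ref{s5}. Section \ref{s6} has two numerical examples, and Section \ref{s7} concludes.

\section{Model description}\label{s2}
Each arriving batch has a size $X$ and is followed by an inter-arrival time $A$. Each service has a length $S$ and a capacity $Y$. The pairs $(A_i,X_i)$ are independent and identically distributed (i.i.d.), the pairs $(S_j,Y_j)$ are i.i.d., and the two sequences are independent. Dependence within a pair is allowed unless we say otherwise. All four variables are positive integers with finite means. Their generating functions are $A(z)$, $G(z)=\sum g_kz^k$, $B(z)=\sum s_kz^k$ and $Y(z)$, for $A$, $X$, $S$ and $Y$ respectively. We put $\lambda=1/EA$, $\mu=1/ES$, $\bar g=EX$, $\bar y=EY$, and assume throughout that
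\[
\rho=\frac{\lambda\bar g}{\mu\bar y}<1 .
\]
Under EAS, arrivals take place in $(k,k+)$ and services end in $(k-,k)$. The number of customers at the instant $k$ satisfies
\begin{equation}\label{rec}
N_{k+1}=\max\{0,\;N_k+X(k)-Y(k+1)\},
\end{equation}
where $X(k)$ is the size of the batch arriving just after $k$ and $Y(k)$ is the capacity of the service ending just before $k$. Each is zero if there is no such event. For general service times we must say what the server does when $N_k=0$, and we treat two rules.
\begin{itemize}
\item \emph{Model I (running server).} Services follow one another without a break. This is autonomous service in the sense of \cite{Bo}. The steady state is the stationary solution of \eqref{rec} driven by independent stationary versions of the two streams.
\item \emph{Model II (waiting server).} The server stops when a service leaves the system empty. If the next batch arrives in $(k,k+)$, the next service ends just before $k+S$. Steady-state probabilities are long-run fractions.
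\end{itemize}
For independent variables and geometric $S$, both rules give the governing equations of \cite{GBM}. We write $p_n^-$ and $p_n$ for the probabilities of $n$ customers at a pre-arrival epoch and at an arbitrary epoch.

\section{Analysis of the model}\label{s3}
Let $T_i$, $\cX_i$, $D_j$, $\cY_j$ be the partial sums of the sequences $A$, $X$, $S$, $Y$, with empty sums equal to zero. Put $\xi_i=(-A_i,X_i)$, $\eta_j=(S_j,-Y_j)$ and
\[
W_{ij}=\xi_1+\dots+\xi_i+\eta_1+\dots+\eta_j=(D_j-T_i,\ \cX_i-\cY_j),\qquad i,j\ge0 .
\]
Indices $(i,j)$ are ordered coordinatewise. The walk from $u\in\mathbb Z^2$ \emph{visits} a set $C$ at $(i,j)$ if $u+W_{ij}\in C$. Let $K=\{0,1,2,\dots\}^2$.

Choose $\theta$ with $\lambda\bar g<\theta<\mu\bar y$ and put $\ell(t,x)=\theta t+x$. Both $\ell(\xi)$ and $\ell(\eta)$ have negative mean, so $\ell(W_{ij})\to-\infty$ almost surely as $i+j\to\infty$. Hence
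\begin{equation}\label{fin}
\text{the walk visits each translate of $K$ at only finitely many indices, almost surely.}
\end{equation}

Call a product of two intervals, finite or infinite, a \emph{rectangle}. Suppose that a rectangle $C$ is visited at $(i,j)$ and at $(i',j')$, with $i\le i'$ and $j\ge j'$. Then
\[
D_{j'}-T_{i'}\le D_{j'}-T_i\le D_j-T_i,\qquad \cX_i-\cY_j\le \cX_i-\cY_{j'}\le \cX_{i'}-\cY_{j'},
\]
so $C$ is also visited at $(i,j')$. The indices of the visits are thus closed under coordinatewise minimum, and if there is a visit there is a least one, $\tau_C$. The event $\{\tau_C=(i,j)\}$ says that $(i,j)$ is a visit and no smaller index is. It depends only on $\xi_1,\dots,\xi_i,\eta_1,\dots,\eta_j$. The walk therefore starts afresh at $\tau_C$, and every visit to $C$ is a visit of the restarted walk.

Let $H_C(u,c)$ be the probability that the walk from $u$ visits $C$ and is at $c$ at the index $\tau_C$. We sum over $c$ when a set appears in its place. For rectangles $C'\subset C$, the restart gives
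\begin{equation}\label{nest}
H_{C'}(u,c')=\sum_{c\in C}H_C(u,c)H_{C'}(c,c').
\end{equation}
If the walk enters $K$ at the point $(t,x)$ and the index $(i,j)$, its positions at $(i-1,j)$ and $(i,j-1)$ are outside $K$. These positions are $(t+A_i,x-X_i)$ and $(t-S_j,x+Y_j)$, so
\begin{equation}\label{over}
x<X_i\ \text{ if } i\ge1,\qquad t<S_j\ \text{ if } j\ge1 .
\end{equation}

The solution will be written in terms of the function
\begin{align}
\Gamma(t,x)&=\sum_{i,j\ge0}P\big(W_{ij}=(t,x)\big)\nonumber\\
&=\lim_{\theta\uparrow1}\frac1{(2\pi \mathrm i)^2}\oint_{|w|=1}\oint_{|r|=1}
\frac{w^{t-1}r^{x-1}\,dr\,dw}{(1-\theta E[w^Ar^{-X}])(1-\theta E[w^{-S}r^{Y}])}.\label{gam}
\end{align}
The second form follows by expanding two geometric series and using monotone convergence. The indices with $W_{ij}=0$ satisfy $T_i=D_j$, so they are totally ordered, and the walk restarts at each of them. By \eqref{fin} their number is finite, and hence geometric. So $\Gamma(0)<\infty$. Restarting at the first visit, we find that the walk from $0$ visits $v$ with probability $\pi(v)=\Gamma(v)/\Gamma(0)$. In particular $\Gamma\le\Gamma(0)$. More generally, for a rectangle $C$,
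\begin{equation}\label{first}
\Gamma(c'-u)=\sum_{c\in C}H_C(u,c)\,\Gamma(c'-c),\qquad c'\in C .
\end{equation}

For $m,b\ge1$ define the finite rectangle and the doubly Toeplitz matrix
\[
R=\{0,\dots,m-1\}\times\{0,\dots,b-1\},\qquad \bM=\big(\Gamma(c'-c)\big)_{c,c'\in R}.
\]
This matrix is nonsingular. To see this, let $\bM f=0$, extend $f$ by zero outside $R$, and put
\[
\varphi(u)=\sum_{c\in R}\Gamma(c-u)f(c)=\sum_{i,j\ge0}P_\xi^iP_\eta^jf(u),
\]
where $P_\xi f(u)=Ef(u+\xi)$ and $P_\eta f(u)=Ef(u+\eta)$. Then $\varphi=0$ on $R$, and by \eqref{first} $\varphi=0$ everywhere. The series converges absolutely and boundedly, so $f=(I-P_\xi)(I-P_\eta)\varphi=0$. We may now solve \eqref{first}:
\begin{equation}\label{HR}
H_R(u,\cdot)=\big(\Gamma(c-u)\big)_{c\in R}\,\bM^{-1}.
\end{equation}

Finally, define two substochastic matrices on $K$, acting on row vectors, by
\[
U(c,c')=H_K(c-(1,0),c'),\qquad V(c,c')=H_K(c-(0,1),c').
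\]
Applying \eqref{nest} to the translates $K+(1,0)$ and $K+(0,1)$ of $K$ shows that $U$ and $V$ commute and that
\begin{equation}\label{UV}
H_K(u-(l,k),\cdot)=H_K(u,\cdot)\,U^lV^k,\qquad l,k\ge0 .
\end{equation}
By \eqref{fin}, the total mass of each row of $U^n$ and of $V^n$ tends to zero.

\subsection{Steady-state distribution at pre-arrival and arbitrary epochs}
Let $S^*$ and $(A^*,X^*)$ be independent of each other and of the walk, with
\[
P(S^*=t)=\mu P(S>t),\ \ t\ge0,\qquad P(A^*=a,X^*=x)=\lambda P(A\ge a,X=x),\ \ a\ge1 .
\]
For $n\ge0$ we introduce two random starting points and their entrance laws,
\begin{align*}
u_n^-&=(S^*,\,-1-n), & h_n^-&=E\,H_K(u_n^-,\cdot),\\
u_n&=(S^*-A^*,\,X^*-1-n), & h_n&=E\,H_K(u_n,\cdot).
\end{align*}

\paragraph{Model I.} The stationary solution of \eqref{rec} is given by Loynes' formula \cite{Lo},
\[
N_0=\sup_{l\ge0}\Big\{\sum_{k=-l}^{-1}X(k)-\sum_{k=-l+1}^{0}Y(k)\Big\}.
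\]
Number the batches and services backwards from time $0$. The services end at $-S^*-D_{j-1}$ with capacities $Y_j$, $j\ge1$. If a batch arrives just after $0$, the earlier ones arrive at $-T_i$ with sizes $X_i$, $i\ge1$. It is enough to take $l=T_i$, $i\ge0$, in the supremum. The number of services then counted is the least $j$ with $S^*+D_j\ge T_i$. Therefore
\[
N_0=\max\{\cX_i-\cY_j:\ S^*+D_j-T_i\ge0\},
\]
and $N_0>n$ exactly when the walk from $u_n^-$ visits $K$. At an arbitrary epoch the last earlier batch has size $X^*$ and arrives at $-A^*$, and the preceding ones arrive at $-A^*-T_i$. The same argument then leads to the walk from $u_n$. Thus
\begin{equation}\label{I}
\sum_{k>n}p_k^-=h_n^-(K),\qquad \sum_{k>n}p_k=h_n(K).
\end{equation}

\paragraph{Model II.} Let a batch arrive at an empty system at time $0$, and call the period up to the next such arrival a cycle. Now numbering forwards, the batch $X_{i+1}$ arrives at $T_i$, and the $j$th service of the cycle ends at $D_j$. The system is emptied at the first $D_j$, $j\ge1$, for which $\cY_j\ge\cX_i$, where $i$ is the least index with $T_i\ge D_j$. Let $E_{ij}$ be the event that $W_{i'j'}\notin-K$ for all $(i',j')\le(i,j)$ other than $(0,0)$.

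Suppose $T_i<k\le T_{i+1}$ and $D_j\le k<D_{j+1}$. Then $k$ lies in the first busy period with $N_k=n+1$ if and only if $E_{i+1,j}$ occurs and $\cX_{i+1}-\cY_j=n+1$. Given this equality, $E_{i+1,j}$ is equivalent to $E_{ij}$, because $W_{i+1,j'}$ has a positive second coordinate for $j'\le j$.

Put $\nu(v)=\sum_{i,j}P(E_{ij},\,W_{ij}=v)$. Reverse the first $i$ steps $\xi$ and the first $j$ steps $\eta$. On $\{W_{ij}=v\}$, the reversed walk from $-v$ has position $-W_{i-i',j-j'}$ at $(i',j')$. So $E_{ij}\cap\{W_{ij}=v\}$ is the event that the reversed walk enters $K$ at the index $(i,j)$ and at the point $0$. Hence
\[
\nu(v)=H_K(-v,0).
\]
The mean number of batches in a cycle that find $n+1$ customers is therefore
\[
\sum_{t\ge0}P(S>t)\,\nu(-t,n+1)=h_n^-(0)/\mu .
\]
Writing $k=T_i+a=D_j+t$, the mean number of instants in a cycle with $N_k=n+1$ is
\[
\sum_{a,x\ge1}\sum_{t\ge0}P(A\ge a,X=x)P(S>t)\,\nu(a-t,n+1-x)=h_n(0)/(\lambda\mu).
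\]
The Markov chain with matrix $V$ is killed almost surely, so its state $0$ is transient. Since $h_n^-=h_0^-V^n$ by \eqref{UV}, we get $\sum_nh_n^-(0)<\infty$. The number $J$ of batches in a cycle thus has the finite mean $1+\mu^{-1}\sum_nh_n^-(0)$. By Wald's identity the mean cycle length is $EJ/\lambda$. The renewal reward theorem gives $p_0^-=1/EJ$ and
\begin{equation}\label{II}
\mu\,p_{n+1}^-/p_0^-=h_n^-(0),\qquad \mu\,p_{n+1}/p_0^-=h_n(0).
\end{equation}

\paragraph{Evaluation.} Define the row vectors
\[
\gamma_n^-=\big(E\,\Gamma(c-u_n^-)\big)_{c\in R},\qquad \gamma_n=\big(E\,\Gamma(c-u_n)\big)_{c\in R},
\]
and, for a column vector $f$ on $R$,
\begin{equation}\label{Phi}
\Phi_n(f)=\gamma_n\bM^{-1}f=1-\frac{\det(\bM-f\gamma_n)}{\det\bM}.
\end{equation}
Define $\Phi_n^-$ in the same way from $\gamma_n^-$. Let $\one$ be the vector of ones and $\mathbf e$ the unit vector at $(0,0)$. By \eqref{HR}, $\Phi_n(\one)=EH_R(u_n,R)$ and $\Phi_n(\mathbf e)=EH_R(u_n,0)$. By \eqref{nest}, the first increases and the second decreases as $R$ grows, and
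\begin{align}
h_n(K)-\Phi_n(\one)&=\sum_{c\in K\setminus R}h_n(c)\,\big(1-H_R(c,R)\big),\label{e1}\\
\Phi_n(\mathbf e)-h_n(0)&=\sum_{c\in K\setminus R}h_n(c)\,H_R(c,0).\label{e2}
\end{align}
The same identities hold for $h_n^-$ and $\Phi_n^-$. Both differences lie between $0$ and $h_n(K\setminus R)$, which tends to zero as $m,b\to\infty$.

If $S\le m$ and $X\le b$, the entrance point $(t,x)$ always lies in $R$. Indeed, \eqref{over} applies to each positive coordinate of the entrance index $(i,j)$. If $j=0$ then $t\le S^*<m$, and if $i=0$ then $x<X^*\le b$. Together with \eqref{I} and \eqref{II}, this proves our main result.

\begin{theorem}\label{t1}
Let $A,X,S,Y$ have finite means and let $\rho<1$. The matrix $\bM$ is nonsingular for all $m,b\ge1$. For every $n\ge0$, as $m,b\to\infty$,
\begin{align*}
&\text{Model I:} &\Phi_n^-(\one)&\uparrow\sum_{k>n}p_k^-, &\Phi_n(\one)&\uparrow\sum_{k>n}p_k,\\
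&\text{Model II:} &\Phi_n^-(\mathbf e)&\downarrow\frac{\mu\,p_{n+1}^-}{p_0^-}, &\Phi_n(\mathbf e)&\downarrow\frac{\mu\,p_{n+1}}{p_0^-}.
\end{align*}
In Model II, $p_0^->0$ and $p_0$ are fixed by normalization. If $S\le m$ and $X\le b$, all four relations are equalities for this $m$ and $b$, whatever the distributions of $A$ and $Y$.
\end{theorem}

One matrix inversion thus serves all $n$, both epochs and both models, and no roots are needed.

\subsection{Error of the finite determinants}
Put $\delta=E[AY-SX]=(1-\rho)\bar y/\lambda>0$. There are then values $(a',x')$ of $(A,X)$ and $(s',y')$ of $(S,Y)$, of positive probability, such that $d=a'y'-s'x'\ge1$. Fix such values and set
\begin{gather*}
\kappa=\frac{s'+y'}{P(A=a',X=x')}+\frac{a'+x'}{P(S=s',Y=y')},\\
Z=\max(S,X),\qquad \Delta=SX-\min(S,m)\min(X,b).
\end{gather*}
Here $\Delta$ counts the points $(t,x)\in K\setminus R$ with $t<S$ and $x<X$.

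The value $\Gamma(0)$ is large in heavy traffic, since
\begin{equation}\label{low}
\Gamma(0)\ge1/\delta .
\end{equation}
To prove this, fix $\varepsilon>0$. With probability tending to one as $L\to\infty$, the $L^2$ points $W_{ij}$, $0\le i,j<L$, lie within distance $\varepsilon L$ of the parallelogram spanned by $L\,E\xi$ and $L\,E\eta$. This parallelogram has area $\delta L^2$, so its neighbourhood contains $(\delta+O(\varepsilon)+o(1))L^2$ lattice points. Each is visited at most $\Gamma(0)$ times on average, and \eqref{low} follows.

We therefore work with a quantity that stays bounded,
\[
\Omega(v)=\Gamma(0)\big(1-\pi(v)\pi(-v)\big).
\]
The restart property gives $\pi(u+v)\ge\pi(u)\pi(v)$. Hence $\Omega$ is symmetric and subadditive, and $\Omega\le\Gamma(0)$. For the walk from $u$, the mean number of visits to $v$ that are not preceded by (or simultaneous with) a visit to $c$ is
\begin{equation}\label{kill}
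\Gamma(v-u)-\pi(c-u)\Gamma(v-c)\le\pi(v-u)\,\Omega(c-v)\le\Omega(c-v),
\end{equation}
where we used $\pi(c-u)\ge\pi(v-u)\pi(c-v)$.

Let $v$ be a value that $\xi$ takes with probability $q>0$, and put $\chi(u)=\Gamma(-u)-\pi(v-u)\Gamma(-v)$. Then $\chi(v)=0$, and $\chi\le\Omega(v)$ by \eqref{kill}. Also $\Gamma(z)=E\,\Gamma(z-\xi)+\sum_jP(W_{0j}=z)$, and the last sum is $1$ for $z=0$ and $0$ for $z=v$. Thus
\[
\Omega(v)-1=E\chi(\xi)\le(1-q)\,\Omega(v),
\]
that is, $\Omega(v)\le1/q$. The same argument applies to the values of $\eta$. Now
\[
(-d,0)=y'(-a',x')+x'(s',-y'),\qquad (0,-d)=s'(-a',x')+a'(s',-y'),
\]
so subadditivity yields
\begin{equation}\label{Om}
\Omega(kd,ld)\le\kappa\max(|k|,|l|),\qquad k,l\in\mathbb Z .
\end{equation}

We next bound the entrance laws at a point $c=(t,x)$. For $h_n$, though not for $h_n^-$, we assume that $X$ is independent of $A$. Then $X^*$ has the law of $X$ and is independent of $A^*$. There are three cases for the entrance index $(i,j)$.

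\emph{Case $i,j\ge1$.} By \eqref{over}, $S_j>t$ and $X_i>x$. Fix the values of $\xi_i$ and $\eta_j$, and let $Z=\max(S_j,X_i)$. The position at $(i-1,j-1)$ is $v=c-\xi_i-\eta_j$, and both its coordinates are at least $-Z$. The point $v+Z(d,d)$ is therefore in $K$, and it has not been visited up to $(i-1,j-1)$. The walk up to $(i-1,j-1)$ is independent of $\xi_i$ and $\eta_j$. Summing over $(i,j)$ with \eqref{kill} and \eqref{Om}, we see that this case contributes at most $E[\min(\Gamma(0),\kappa Z);\,S>t,X>x]$.

\emph{Case $j=0$.} Here $x$ is the overshoot over $n+1$ of the partial sums of the batch sizes, and $i$ is determined by these sizes. The partial sums visit each integer at most once, so the overshoot equals $x$ with probability at most $\sum_{k=1}^{n+1}g_{k+x}\le P(X>x)$. Given the arrivals, $S^*$ must take one prescribed value that is at least $t$. This case contributes at most $P(X>x)P(S>t)$.

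\emph{Case $i=0$, $j\ge1$.} This occurs only for $h_n$. Now $t$ is the overshoot of the sums $D_j$ over the positive level $A^*-S^*$, which has probability at most $P(S>t)$. Given $A^*$ and the services, $X^*$ must take one prescribed value greater than $x$. The contribution is again at most $P(S>t)P(X>x)$.

Adding the three cases, we obtain
\begin{equation}\label{hb}
h_n^-(t,x),\ h_n(t,x)\ \le\ E\big[2+\min(\Gamma(0),\kappa Z);\ S>t,\ X>x\big].
\end{equation}
If $m,b\ge d$, every $c=(t,x)\in K$ is congruent modulo $d$ to a point $c_0\in\{0,\dots,d-1\}^2\subset R$. By \eqref{low} and \eqref{Om},
\begin{equation}\label{back}
1-H_R(c,R)\le1-\pi(c_0-c)\le\Omega(c-c_0)/\Gamma(0)\le\kappa\delta\max(t,x).
\end{equation}
Inserting \eqref{hb} into \eqref{e1} and \eqref{e2}, and also \eqref{back} into \eqref{e1}, gives the following result.

\begin{theorem}\label{t2}
Assume the conditions of Theorem \ref{t1}, and for the statements about arbitrary epochs assume also that $X$ is independent of $A$. For all $n,m,b$, each of the four quantities in Theorem \ref{t1} differs from its limit by at most
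\begin{equation}\label{b1}
E\big[\big(2+\min(\Gamma(0),\kappa Z)\big)\Delta\big].
\end{equation}
In Model I with $m,b\ge d$, the difference is also at most
\begin{equation}\label{b2}
(1-\rho)\,\frac{\kappa\bar y}{\lambda}\,E\big[Z(2+\kappa Z)\Delta\big].
\end{equation}
\end{theorem}

With first moments alone, \eqref{b1} tends to zero as $m,b\to\infty$, so the convergence is uniform in $n$. If $S$ and $X$ have finite variances, the larger bound $E[(2+\kappa Z)\Delta]$ also tends to zero. It involves $A$ and $Y$ only through the two point probabilities in $\kappa$.

Consider, then, a family of queues with $\rho\uparrow1$ in which the laws of $S$ and $X$ are fixed and $\kappa$ is bounded. One matrix order gives a prescribed accuracy for the whole family. If moreover $S$ and $X$ have finite third moments and $\bar y/\lambda$ is bounded, \eqref{b2} shows that in Model I a fixed order with $m,b\ge d$ has error $O(1-\rho)$. These statements concern the order of $\bM$, and not the work of computing its entries.

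\section{Special cases}\label{s4}
In this section $A,X,S,Y$ are mutually independent.

\subsection{Rational batch and service generating functions}
Suppose $G(1/r)=P_1(r)/Q_1(r)$ and $B(1/w)=P_2(w)/Q_2(w)$ in lowest terms, with $Q_1$ and $Q_2$ monic of degrees $b$ and $m$. This covers bounded and phase-type $X$ and $S$, while $A$ and $Y$ remain arbitrary. A finite spectral form is to be expected from matrix-geometric theory \cite{Ne}. We show that it is governed by the two scalar equations
\begin{equation}\label{ce}
F_1=Q_1(r)-A(w)P_1(r)=0,\qquad F_2=Q_2(w)-Y(r)P_2(w)=0,
\end{equation}
and we find its constants. Put
\[
\psi_l(w,r)=w^l-Y(r)\sum_{i=1}^ls_iw^{l-i},\qquad \phi_k(w,r)=r^k-A(w)\sum_{i=1}^kg_ir^{k-i}.
\]
Let $s^{(l)}=(s_{t+l+1})_{t\ge0}$, $g^{(k)}=(g_{x+k+1})_{x\ge0}$ and $e_{lk}=s^{(l)}\otimes g^{(k)}\in\ell^1(K)$. By Kronecker's theorem, the rank of the Hankel matrix of a rational series vanishing at infinity is the degree of its reduced denominator \cite[Ch.~XV]{Ga}. So the complex span $\cL$ of all the $e_{lk}$ has dimension $mb$, and those with $l<m$, $k<b$ form a basis.

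A walk from $(t,-1)$ cannot visit $K$ with $i=0$, so $H_K((t,-1),\cdot)=EH_K((t-A,X-1),\cdot)$. Write $\delta_x$ for the unit mass at $x$. By \eqref{UV}, for every summable sequence $\beta$,
\begin{equation}\label{step}
(\beta\otimes\delta_0)V=(\beta\otimes g^{(0)})A(U).
\end{equation}
At the points with $x\ge1$, $V$ lowers $x$ by one. Hence
\[
(\beta\otimes g^{(k)})V=\beta\otimes g^{(k+1)}+g_{k+1}(\beta\otimes g^{(0)})A(U),
\]
and by induction $\beta\otimes g^{(k)}=(\beta\otimes g^{(0)})\phi_k(U,V)$. The symmetric argument in the first coordinate gives
\begin{equation}\label{elk}
e_{lk}=e_{00}\,\psi_l(U,V)\,\phi_k(U,V).
\end{equation}

Conversely, each $e_{00}U^lV^k$ lies in $\cL$. It is the entrance law of the walk from $(S_0-1-l,X_0-1-k)$, where $S_0$ and $X_0$ are further independent copies of $S$ and $X$. Fix $(i,j)$ and condition on all variables other than $S_j$ and $X_i$. The position at $(i,j)$ is $(S_j-1-l',X_i-1-k')$, with $l'$ and $k'$ now known. We claim that $\tau_K=(i,j)$ exactly when
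\begin{itemize}
\item $l',k'\ge0$, and there is no visit to $K$ at any $(i',j')$ with $i'<i$ and $j'<j$;
\item $S_j>l'$ and $X_i>k'$.
\end{itemize}
Necessity follows from \eqref{over}. For sufficiency, $l'\ge0$ makes the first coordinate negative at every $(i,j')$ with $j'<j$, and $k'\ge0$ makes the second negative at every $(i',j)$ with $i'<i$. The first condition involves neither $S_j$ nor $X_i$. The conditional contribution of $(i,j)$ is therefore $e_{l'k'}$ or zero. As $\cL$ is closed, the entrance law lies in $\cL$.

Together with \eqref{elk}, this shows that $\cL$ consists of the vectors $e_{00}f(U,V)$, where $f$ has absolutely summable Taylor coefficients. In particular $\cL$ is invariant under $U$ and $V$. Write $Q_1=\sum q_kr^k$. Comparing coefficients in $Q_1(r)G(1/r)=P_1(r)$ gives $\sum q_kg^{(k)}=0$ and $\sum q_k\phi_k=F_1$. So $e_{00}F_1(U,V)=0$, and the same holds for $F_2$. By commutativity,
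\begin{equation}\label{ann}
F_1(U,V)=F_2(U,V)=0\quad\text{on }\cL .
\end{equation}
Since $U^n$ and $V^n$ tend to zero on $\cL$, every joint eigenvalue $(w,r)$ on $\cL$ solves \eqref{ce} with $|w|,|r|<1$.

The law of $S^*$ is $\sigma=\mu\sum_ls^{(l)}$, so $\alpha=\sigma\otimes g^{(0)}=\mu\sum_le_{l0}$ belongs to $\cL$. From \eqref{UV} and \eqref{step},
\begin{equation}\label{hh}
h_n^-=\alpha\,A(U)V^n,\qquad h_n=\alpha\,E[U^{A^*}]\,V^n .
\end{equation}
For $|w|<1$ we also have
\begin{equation}\label{sums}
\sum_{l\ge0}\psi_l=\frac{1-Y(r)}{1-w},\qquad E[w^{A^*}]=\frac{\lambda w(1-A(w))}{1-w}.
\end{equation}

Suppose now that all solutions of \eqref{ce} in the open unit bidisc are simple, that is, have nonzero Jacobian. On a joint generalized eigenspace, let $\mathfrak n$ be the nilpotent ideal generated by $U-w$ and $V-r$ in the algebra of $U$ and $V$. Taylor expansion of \eqref{ann} gives $\mathfrak n=\mathfrak n^2$, so $\mathfrak n=0$. Since $e_{00}$ generates $\cL$, each of these spaces is one-dimensional. Thus there are $mb$ distinct joint eigenvalues $(w_j,r_j)$, and $e_{00}=\sum_jv_j$ for a basis of joint eigenvectors $v_j$.

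There are no further solutions in the bidisc. Replace $A$ and $Y$ in \eqref{ce} by $\theta A$ and $\theta Y$, with $0\le\theta<1$. The first function then has no zero with $|r|=1$, $|w|\le1$, and the second has none with $|w|=1$, $|r|\le1$. By Rouch\'e's theorem in several variables \cite{AY}, the number of zeros in the bidisc, counted with multiplicity, is constant under a deformation that has no zero on the boundary. It equals $mb$ at $\theta=0$. Simple solutions at $\theta=1$ persist for $\theta$ near $1$, so there are at most $mb$ of them.

Let $c_j$ be the total mass of $v_j$. Taking total masses in \eqref{elk} gives
\begin{equation}\label{lin}
\sum_{j=1}^{mb}c_j\,\psi_l(w_j,r_j)\,\phi_k(w_j,r_j)=P(S>l)P(X>k),\qquad 0\le l<m,\ \ 0\le k<b .
\end{equation}
The matrix of this system is a change of basis in $\cL$, so it is nonsingular. Evaluating at $(0,0)$ instead of taking total masses gives the right side $s_{l+1}g_{k+1}$. Now \eqref{I}, \eqref{II}, \eqref{hh} and \eqref{sums} yield the next theorem. Its first assertion comes from the Jordan form of $V$ on $\cL$.

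\begin{theorem}\label{t3}
Let $A,X,S,Y$ be independent with finite means, let $\rho<1$, and let $G$ and $B$ be rational as above. Each of the four limits in Theorem \ref{t1} is a linear combination of at most $mb$ sequences $\binom nlr^{n-l}$, where $(w,r)$ solves \eqref{ce} in the open unit bidisc. If all these solutions are simple, there are exactly $mb$ of them, \eqref{lin} has a unique solution, and in Model I
\begin{align}
\sum_{k>n}p_k^-&=\mu\sum_{j=1}^{mb}c_j\,\frac{A(w_j)(1-Y(r_j))}{1-w_j}\,r_j^n,\label{r1}\\
\sum_{k>n}p_k&=\lambda\mu\sum_{j=1}^{mb}c_j\,\frac{w_j(1-A(w_j))(1-Y(r_j))}{(1-w_j)^2}\,r_j^n .\label{r2}
\end{align}
In Model II the same two expressions equal $\mu p_{n+1}^-/p_0^-$ and $\mu p_{n+1}/p_0^-$, when the right side of \eqref{lin} is replaced by $s_{l+1}g_{k+1}$.
\end{theorem}

\subsection{The $GI^X/Geo^Y/1$ queue}
Let $S$ be geometric, and let $X\le b$ with $g_b>0$. Then $m=1$, and \eqref{ce} becomes $w=1-\mu+\mu Y(r)$ together with
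\[
F(r)=r^b-A\big(1-\mu+\mu Y(r)\big)\sum_{i=1}^bg_ir^{b-i}=0 .
\]
This is the characteristic equation of \cite{GBM}. For $\rho<1$ it has exactly $b$ roots $r_1,\dots,r_b$ in $|r|<1$, counted with multiplicity \cite{BG2}.

In the basis $\sigma\otimes\delta_x$, $0\le x<b$, of $\cL$, the matrix $V$ is a companion matrix, with $(\sigma\otimes\delta_0)V=\sum_{k=1}^b\beta_k\,\sigma\otimes\delta_{k-1}$, say. Its characteristic polynomial is also its minimal polynomial, and $F(V)=0$ by \eqref{ann}. Hence $1-\sum\beta_kz^k=\prod_j(1-r_jz)$. The tails $t_n=h_n^-(K)$ satisfy $t_n=\sum\beta_kt_{n-k}$ for $n\ge0$, with $t_n=1$ for $n<0$. Taking differences gives
\begin{equation}\label{prod}
\sum_{n\ge0}p_n^-z^n=\prod_{j=1}^b\frac{1-r_j}{1-r_jz}.
\end{equation}
Product forms of this kind are classical for memoryless service (cf.\ \cite{Du,CC}). For distinct roots, partial fractions in \eqref{prod} give the pre-arrival formula of \cite{GBM}. The ratio of corresponding terms in \eqref{r2} and \eqref{r1} is
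\[
\frac{\lambda\,(1-\mu+\mu Y(r_j))\,(G(1/r_j)-1)}{\mu\,(1-Y(r_j))},
\]
which gives the arbitrary-epoch formula of that paper.

\section{Results of the continuous-time $GI^X/G^Y/1$ queue}\label{s5}
Consider Model I when $A$ and $S$ are positive real variables with densities, keeping finite means and $\rho<1$. The walk now lives in $\mathbb R\times\mathbb Z$, and we take $K=[0,\infty)\times\{0,1,\dots\}$ and $R=[0,m)\times\{0,\dots,b-1\}$. The variable $S^*$ has density $\mu P(S>t)$, and $(A^*,X^*)$ has density $\lambda P(A>t,X=x)$. Ties between the streams have probability zero. The proofs of \eqref{fin}, \eqref{over}, \eqref{I} and of the existence of $\tau_C$ are unchanged.

We first bound the mean number of visits to a set $C=I\times\{x\}$, where $I$ is an interval of length one. At all these visits $\cX_i-\cY_j$ has the same value, so their indices are totally ordered and the walk restarts at each of them. By \eqref{fin}, there is an $L$ such that the walk from $0$ visits $[-1,1]\times\{0\}$ more than $L$ times with probability at most $1/2$. Then $C$ is visited more than $lL$ times with probability at most $2^{-l}$, and the mean is at most $2L$ for every starting point.

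It follows that $\sum_{(i,j)\ne(0,0)}P(W_{ij}\in\cdot)$ has a locally integrable density $\omega(t,x)$. For bounded measurable $f$ that vanishes outside $R$, the function
\[
\cG f(t,x)=\sum_{i,j\ge0}Ef\big((t,x)+W_{ij}\big)=f(t,x)+\sum_{x'=0}^{b-1}\int_0^m\omega(t'-t,x'-x)f(t',x')\,dt'
\]
is bounded. As in \eqref{first},
\begin{equation}\label{cf}
\cG f(u)=\int_RH_R(u,dc)\,\cG f(c).
\end{equation}
Translation is continuous in $L^1$, so the integral term maps bounded sets of functions on $R$ to bounded equicontinuous sets. It is therefore a compact operator. If $\cG f=0$ on $R$, then \eqref{cf} gives $\cG f=0$ everywhere, and $f=(I-P_\xi)(I-P_\eta)\cG f=0$. By the Fredholm alternative, the equation $\cG f=1$ on $R$ has a unique bounded solution. For this solution \eqref{cf} reads $\cG f(u)=H_R(u,R)$. Letting $R$ increase to $K$, and using \eqref{over} in the bounded case, we obtain the following.

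\begin{theorem}\label{t4}
In the continuous-time Model I, let $A$ and $S$ have densities, let all four means be finite, and let $\rho<1$. The Fredholm equation $\cG f=1$ on $R$ has a unique bounded solution $f=f_{m,b}$. As $m,b\to\infty$,
\[
E\,\cG f(u_n^-)\uparrow\sum_{k>n}p_k^-,\qquad E\,\cG f(u_n)\uparrow\sum_{k>n}p_k .
\]
Both relations are equalities if $S\le m$ and $X\le b$.
\end{theorem}

\section{Numerical results}\label{s6}
We give two examples with independent variables that can be checked by hand.

\paragraph{Example 1.} Let $X=2$ and $S=2$, and let $A(z)=Y(z)=z/(3-2z)$, so that $\rho=4/9$. The equations \eqref{ce} are $r^2(3-2w)=w$ and $w^2(3-2r)=r$. Their solutions in the bidisc are
\[
(0,0),\qquad (\tfrac12,\tfrac12),\qquad (\zeta,\bar\zeta),\qquad (\bar\zeta,\zeta),\qquad\text{where }\zeta=\frac{-3+\mathrm i\sqrt{35}}{22},
\]
and all are simple. The constants are $(-5,\frac{20}7,\frac{11}7,\frac{11}7)$ in Model I and $(-8,\frac{12}7,\frac{22}7,\frac{22}7)$ in Model II. With $\vartheta_n=2\operatorname{Re}(11\zeta^{n+2}+\zeta^{n+1})$, Theorem \ref{t3} gives
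\[
\text{Model I: }\ \sum_{k>n}p_k^-=\frac{15}{28}\,2^{-n}+\frac{\vartheta_n}{14},\qquad
\text{Model II: }\ p_0^-=\frac12,\quad p_{n+1}^-=\frac9{28}\,2^{-n}+\frac{\vartheta_n}{7}.
\]
The arrivals are Bernoulli, so $p_n=p_n^-$. Table \ref{tab} shows that the two rules for the server, which agree for geometric service, give different distributions here.

\begin{table}[h]
\centering
\caption{Queue-length probabilities $p_n=p_n^-$ in Example 1}\label{tab}
\begin{tabular}{lcccc}
\toprule
$n$ & 0 & 1 & 2 & 3\\
\midrule
Model I & 0.568182 & 0.129132 & 0.168811 & 0.070062\\
Model II & 0.500000 & 0.113636 & 0.230372 & 0.080250\\
\bottomrule
\end{tabular}
\end{table}

\paragraph{Example 2.} Let $A$ and $S$ be geometric with $\lambda=43/243$ and $\mu=1/2$. Let $Y=1$ and $(g_1,g_2,g_3)=(26,16,1)/43$, so that $\rho=122/243$. The characteristic equation reduces to $(r-1)(2r-1)(10r+1)^2=0$, and \eqref{prod} gives
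\[
p_n^-=\frac{121}{7200}\Big\{25\cdot2^{-n}+(6n+11)\Big(-\frac1{10}\Big)^n\Big\}.
\]
This is not a combination of geometric sequences. The formula of \cite{GBM} therefore does require distinct roots, whereas Theorem \ref{t1} does not.

\section{Conclusion}\label{s7}
We have obtained the steady-state queue-length distributions of the stable $GI^X/G^Y/1$ queue under EAS, for a running and for a waiting server, assuming only finite means. The solution is a finite determinant formula when batches and service times are bounded. In general it is a monotone limit, whose error is controlled by Theorem \ref{t2}. The argument rests on the fact that the two-parameter walk of arrivals and services has a first entrance into every rectangle that it visits. Other rules for an idle server, and correlation between successive batches or services, have not been treated here.

\end{document}
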